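# Sharp tracking bounds for diffusion adaptive filters with weakly dependent noise over fixed, random and switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the worst-case tracking error of the diffusion least mean-square filter under cooperative excitation and weakly dependent noise. The combination matrices are symmetric and stochastic, their diagonal entries are bounded below, and their mixing time is at most $1/\mu$, where $\mu$ is the step-size. The upper and lower bounds match in the step-size, the noise and drift levels, the number of sensors and the mixing time. Over all such networks, the worst root mean-square error caused by noise has order $\sqrt\mu$ for a fixed topology, $\sqrt{\mu\log(1/\mu)}$ for an i.i.d. topology independent of the noise, and $\mu^{1/4}$ for a switching topology. Thus the logarithm in the bound of Chen, Liu and Guo can be removed for fixed networks, while its square root is unavoidable in a bound that is uniform over random networks.

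**Keywords** distributed adaptive filters, LMS, weak dependence, lower bounds, random gossip, switching networks

## 1 Introduction

A sensor network can track a time-varying parameter that no single sensor can identify. In the diffusion least mean-square (DLMS) algorithm [1], each sensor averages the estimates of its neighbors and corrects the average with its own measurement. A small step-size $\mu$ suppresses noise but slows the response to parameter variation. To choose $\mu$, one needs to know how much noise remains, and how this depends on the network.

The existing analyses most relevant here follow two lines. The first treats correlated signals, building on the single-sensor theory of [2, 3]. For a fixed undirected network, Chen, Liu and Guo [4] proved that the steady tracking error is
$$O\big([\sqrt\mu+\gamma/\sqrt\mu]\log(1/\mu)\big),\tag{1}$$
where $\gamma$ is the rate of parameter variation and the constant depends on the network. They require only that sums of $N$ consecutive noise terms be of order $\sqrt N$. Xie and Guo [5, 6] extended the excitation condition to windows of several instants, for diffusion and consensus filters. A recent extension to compressed communication [7] assumes martingale difference noise.

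The second line treats changing topologies, such as random gossip [8]. With martingale difference noise, diffusion filters keep their order of accuracy under random link failures [9]. Network-dependent lower bounds have recently been obtained for other algorithms, namely gradient tracking and push-pull [10, 11].

These results leave open whether the logarithm in (1) is needed, and whether (1) can hold uniformly over networks whose links change. We answer both questions. For $n$ sensors, noise level $\sigma$ and mixing time $\tau\le1/\mu$, the worst-case error has order
$$\sigma\sqrt\mu+\sigma\mu\sqrt{\tau\kappa}+\gamma/\sqrt\mu ,$$
where $\kappa$ is an explicit function of $n$ and $\tau$ that depends on whether the topology is fixed, i.i.d. or switching. To our knowledge, the lower bounds for changing topologies are new, as are the upper bounds under this noise condition.

The main tool is an inequality for arbitrarily long products of averaging matrices. Its proof uses sorted coordinates and their partial sums, an idea from consensus theory [12, 13]. Related bounds on the total motion appear in [14]. The logarithm in the switching case comes from the borderline case of Young's integration theorem [15]. Logarithmic and polynomial losses caused by cyclic schedules are also known for Gauss–Seidel and coordinate descent methods [16, 17], where they concern convergence rates.

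Section 2 states the results. Section 3 proves a key lemma, Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 The main results

### 2.1 Problem formulation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_{L_r}=(\mathbb E\|x\|^r)^{1/r}$. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and $\Pi=\mathbf 1\mathbf 1^T/n$. An $n\times n$ matrix acts on $\mathbb R^{mn}$ through its Kronecker product with $I_m$.

Sensor $i\in\{1,\dots,n\}$ observes a parameter $\theta_k\in\mathbb R^m$ through
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_k=\theta_{k-1}+\gamma\omega_k .$$
With combination matrices $A_k$ and $\mu\in(0,1)$, the DLMS algorithm is
$$\vartheta_k^i=\sum_j(A_k)_{ij}\hat\theta_k^j,\qquad 
\hat\theta_{k+1}^i=\vartheta_k^i+\mu\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)^T\vartheta_k^i\big).$$
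Define
$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad e_k^i=\frac{\varphi_k^iv_k^i}{1+\|\varphi_k^i\|^2},$$
and set $F_k=\mathrm{diag}(F_k^i)$, $e_k=\mathrm{col}(e_k^i)$ and $W_k=\mathbf 1\otimes\omega_k$. The error $X_k=\mathrm{col}(\hat\theta_k^i-\theta_k)$ satisfies
$$X_{k+1}=(I-\mu F_k)A_kX_k+\mu e_k-\gamma W_{k+1}.\tag{2}$$

### 2.2 Definitions and assumptions

Let $\{\mathcal F_k\}$ be a filtration such that $X_0$, $A_k$, $\varphi_k^i$, $\omega_k$ and $v_{k-1}^i$ are $\mathcal F_k$-measurable.

**Assumption 1** (Connectivity). Each $A_k$ is symmetric and stochastic, with diagonal entries at least $a\in(0,1/2]$. There is an integer $\tau\ge1$, called a mixing time, such that for all $k\ge0$ and $x\perp\mathbf 1$,
$$\mathbb E\big[\|A_{k+\tau}\cdots A_{k+1}x\|^2\mid\mathcal F_k\big]\le\tfrac12\|x\|^2 .$$

**Assumption 2** (Cooperative excitation). There are an integer $h\ge1$, constants $M,\delta>0$ and an adapted sequence $\lambda_k\in[0,1]$ such that, for all $k,s\ge0$ and $N\ge1$,
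$$\mathbb E\Big[\frac1{nh}\sum_{i=1}^n\sum_{t=k+1}^{k+h}F_t^i\,\Big|\,\mathcal F_k\Big]\ge\lambda_kI_m,\qquad 
\mathbb E\exp\Big(-\sum_{k=s}^{s+N-1}\lambda_k\Big)\le M\exp(-\delta N).$$

**Assumption 3** (Weak dependence). For some $p\ge1$ and all $s\ge0$, $N\ge1$,
$$\Big\|\sum_{t=s}^{s+N-1}e_t\Big\|_{L_{2p}}\le\sigma\sqrt N,\qquad \Big\|\sum_{t=s+1}^{s+N}W_t\Big\|_{L_{2p}}\le\sqrt N .$$

**Remark 1.** Assumption 3 is the condition $\mathcal M_{2p}$ of [3, 4], with the constant of $\{W_k\}$ absorbed into $\gamma$.

The excitation condition in [4] has $h=1$ and requires $\mathbb E\prod(1-\lambda_k)$ to decay exponentially. If $\lambda_k\le\lambda^*<1$, this implies Assumption 2, by Jensen's inequality and $1-\lambda_k\ge\exp(-\lambda_k/(1-\lambda^*))$. In [4] one has $\lambda_k\le(1-\|A-\Pi\|)/m$, so such a $\lambda^*$ exists unless $m=1$ and $A=\Pi$.

**Definition 1.** The topology is *fixed* (F) if $A_k$ equals a deterministic matrix $A$ for all $k$. It is *random* (R) if $\{A_k\}$ is i.i.d. and independent of $\{e_k\}$. Any adapted sequence is called *switching* (S). Set
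$$\kappa(n,\tau)=\begin{cases}1,&\text{(F)},\\ \log\big(2+\min\{n,\tau\}\big),&\text{(R)},\\ \min\{n,\sqrt\tau\}\,\log^2\big(2+\min\{n,\tau/n^2\}\big),&\text{(S)}.\end{cases}$$

### 2.3 The main theorems

The following lemma measures how much noise the averaging steps can accumulate.

**Lemma 1.** Let $A_0,\dots,A_{N-1}$ be symmetric stochastic $n\times n$ matrices with diagonal entries at least $a$. Let $e_t\in\mathbb R^n$ be random vectors such that every sum of $j$ consecutive terms has $L_r$-norm at most $\sigma\sqrt j$. Suppose that $r\ge2$ in cases (F) and (R), and $r>2$ in case (S). If $Y_0=0$ and $Y_{t+1}=A_tY_t+e_t$, then
$$\|Y_N\|_{L_r}\le C\sigma\sqrt{N\kappa(n,N)},$$
where $C$ depends only on $a$ and $r$.

**Theorem 1.** Let Assumptions 1–3 hold, with $p>1$ in case (S), and let $\mu\tau\le b$. Then for all $k\ge0$,
$$\|X_k\|_{L_p}\le C\Big[\sigma\sqrt\mu+\sigma\mu\sqrt{\tau\kappa(n,\tau)}+\frac\gamma{\sqrt\mu}+\exp(-c\mu k)\|X_0\|_{L_{2p}}\Big],$$
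where $C,c>0$ depend only on $a,b,h,m,M,\delta$ and $p$.

**Theorem 2.** Let $p\ge2$, $n\ge2$, $\tau\ge1$, $\sigma,\gamma\ge0$ and $\mu\tau\le1$. In each of the cases (F), (R) and (S), there is a system with $m=1$, $\varphi_k^i\equiv1$ and $X_0=0$ that satisfies Assumptions 1–3 with $a=\delta=1/2$ and $h=M=1$, and for which
$$\limsup_{k\to\infty}\|X_k\|_{L_2}\ge c\Big[\sigma\sqrt\mu+\sigma\mu\sqrt{\tau\kappa(n,\tau)}+\frac\gamma{\sqrt\mu}\Big].$$
Here $c>0$ depends only on $p$. In case (S), the sequence $\{A_k\}$ is deterministic and periodic.

Hence Theorem 1 is sharp up to constants for $p\ge2$ and $\mu\tau\le1$.

**Corollary 1.** Under the hypotheses of Theorem 2 in [4], excluding the case in which both $m=1$ and $A=\Pi$, its conclusion holds without the factor $\log(1/\mu)$.

*Proof.* A fixed connected graph with self-loops satisfies Assumption 1 for some $a$ and $\tau$. Use Remark 1 and Theorem 1 with $b=\tau$. If $X_0$ is not $\mathcal F_0$-measurable, bound its contribution by applying Lemma 3 below to the $mn$ basis vectors, with $2p$ in place of $p$, and using Hölder's inequality. ∎

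**Corollary 2.** Let $p\ge2$ and $\mu\le1/2$, and fix $a,\delta,h,m,M$ as in Theorem 2. Over all $n$, all $\tau\le1/\mu$ and all systems satisfying Assumptions 1–3 with $X_0\in L_{2p}$, the supremum of $\limsup_k\|X_k\|_{L_p}$ has order
$$\frac{\gamma}{\sqrt\mu}+\begin{cases}\sigma\sqrt\mu,&\text{(F)},\\ \sigma\sqrt{\mu\log(1/\mu)},&\text{(R)},\\ \sigma\mu^{1/4},&\text{(S)}.\end{cases}$$

*Proof.* The supremum of $\kappa(n,\tau)$ over $n$ has order $1$, $\log(2+\tau)$ and $\sqrt\tau$, respectively. Apply Theorem 1, and Theorem 2 with $\tau=\lfloor1/\mu\rfloor$. ∎

**Remark 2.** If $n$ and $\tau$ are held fixed and $\mu\to0$, the noise term is $O(\sqrt\mu)$ in all three cases. The theorems locate the step-size, of order $1/(\tau\kappa)$, below which this bound holds with a constant independent of the network.

The factor $\kappa$ does not arise for martingale difference noise. Indeed, if $\mathbb E[e_t\mid\mathcal F_t]=0$, then $\mathbb E\|Y_{t+1}\|^2\le\mathbb E\|Y_t\|^2+\sigma^2$ for every adapted topology.

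**Remark 3.** The dependence on $a$ cannot be removed. Take two sensors with $\varphi_k^i\equiv1$, diagonal weights $\mu\le1/2$, and $e_k=(-1)^k\sigma(1,-1)^T/\sqrt2$. The mixing time is $O(1/\mu)$, but the steady error is $\mu\sigma/[1-(1-\mu/2)(1-2\mu)]\ge2\sigma/5$.

In the proofs, $C$ and $c$ are positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

## 3 Proof of Lemma 1

Let $A$ be symmetric and stochastic with diagonal entries at least $a$, and put $L=I-A$. The eigenvalues $\lambda$ of $L$ lie in $[0,2-2a]$. Consequently
$$|1-\lambda|\le\exp(-a\lambda),\qquad L^2\le2L,\qquad \|x\|^2-\|Ax\|^2\ge a\|Lx\|^2 .\tag{3}$$

### 3.1 Fixed topology

Fix $t$ and let $S_j=e_{t-1}+\dots+e_{t-j}$. Summation by parts gives
$$Y_t=A^tS_t+\sum_{j=1}^tA^{j-1}LS_j .$$
For $\rho\ge0$, let $P_\rho$ be the orthogonal projection onto the eigenspaces of $L$ with eigenvalue at least $\rho$. By (3),
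$$\|P_\rho A^t\|\le\exp(-a\rho t),\qquad \|P_\rho A^{j-1}L\|\le Cj^{-1}\exp(-a\rho j/2).$$
Since $\|S_j\|_{L_r}\le\sigma\sqrt j$, we obtain
$$\|Y_t\|_{L_r}\le C\sigma\sqrt t,\qquad \|P_\rho Y_t\|_{L_r}\le C\sigma/\sqrt\rho\quad(\rho>0).\tag{4}$$
The first inequality proves case (F).

### 3.2 Random topology

We use two standard inequalities. For martingale differences $d_t$ in a Hilbert space and $r\ge2$, the Burkholder–Rosenthal inequality [18, 19] states that
$$\mathbb E\Big\|\sum d_t\Big\|^r\le C_r\Big[\mathbb E\Big(\sum\mathbb E_t\|d_t\|^2\Big)^{r/2}+\sum\mathbb E\|d_t\|^r\Big],\tag{5}$$
where $\mathbb E_t$ conditions on the $\sigma$-algebra preceding $d_t$. For nonnegative variables $z_t$ and $q\ge1$, one also has [18]
$$\Big\|\sum\mathbb E_tz_t\Big\|_{L_q}\le C_q\Big\|\sum z_t\Big\|_{L_q}.\tag{6}$$

Put $\bar A=\mathbb EA_t$, $\bar L=I-\bar A$ and $L_t=I-A_t$. Let $\bar Y_0=0$ and $\bar Y_{t+1}=\bar A\bar Y_t+e_t$. Then (4) holds for $\bar Y_t$, with $P_\rho$ defined from $\bar L$, and
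$$Y_N-\bar Y_N=\sum_{t=0}^{N-1}\Psi_t(A_t-\bar A)\bar Y_t,\qquad \Psi_t=A_{N-1}\cdots A_{t+1}.$$

Split $\bar Y_t$ into the slow part $(I-P_{n/N})\bar Y_t$ and the fast part $P_{n/N}\bar Y_t$. Let $y_t$ denote either part, and set $d_t=\Psi_t(A_t-\bar A)y_t$. Let $\mathbb E_t$ condition on the whole noise sequence and on $A_{t+1},\dots,A_{N-1}$. Taken in decreasing order of $t$, the $d_t$ are martingale differences, and $\|d_t\|\le2\|y_t\|$. Thus (5) gives
$$\mathbb E\Big\|\sum d_t\Big\|^r\le C\,\mathbb E\Big(\sum q_t\Big)^{r/2}+C\sum\mathbb E\big[\|y_t\|^{r-2}q_t\big],\qquad q_t=\mathbb E_t\|\Psi_tL_ty_t\|^2 .\tag{7}$$

For the slow part, (3) gives $q_t\le2y_t^T\bar Ly_t$. Divide the eigenvalues of $\bar L$ below $n/N$ into the band $[0,1/N)$ and dyadic bands $[\rho,2\rho)$. There are at most $C\kappa$ nonempty bands, where $\kappa=\kappa(n,N)$. By (4), each band contributes at most $C\sigma^2$ to $\|y_t^T\bar Ly_t\|_{L_{r/2}}$. Hence $\|q_t\|_{L_{r/2}}\le C\sigma^2\kappa$. Since also $\|y_t\|_{L_r}\le C\sigma\sqrt N$, the inequalities of Minkowski and Hölder bound (7) by $C(\sigma^2N\kappa)^{r/2}$.

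For the fast part, (4) gives $\|y_t\|_{L_r}^2\le C\sigma^2N/n$. Moreover, $q_t\le\nu_t\|y_t\|^2$ with $\nu_t=\mathbb E_t\|\Psi_tL_t\|_F^2$. Applying (3) to the rows of $\Psi_t$ and telescoping, we get
$$a\sum_t\|\Psi_tL_t\|_F^2\le\sum_t\big(\|\Psi_t\|_F^2-\|\Psi_tA_t\|_F^2\big)\le n .$$
By (6), $\|\sum\nu_t\|_{L_{r/2}}\le Cn$. The $\nu_t$ depend only on the matrices, and the $y_t$ only on the noise. Conditioning on the matrices and using Minkowski's inequality, we bound (7) by
$$C(\sigma^2N/n)^{r/2}(n^{r/2}+n)\le C(\sigma^2N)^{r/2}.$$
This proves case (R).

### 3.3 Switching topology

The next lemma says that averaging cannot move a vector far without shortening it, however many steps are used.

**Lemma 2.** Let $x(t+1)=A_tx(t)$ for $0\le t<N$, where the $A_t$ are symmetric stochastic $n\times n$ matrices with diagonal entries at least $a$. Put $u=x(0)$, $v=x(N)$ and $D=\|u\|^2-\|v\|^2$. Then
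$$\|u-v\|^2\le C\min\{n,N\}\,D,\qquad \sum_t\|x(t+1)-x(t)\|\le Cn^{3/2}\|u\|,\tag{8}$$
where $C$ depends only on $a$.

*Proof.* The bound $\|u-v\|^2\le ND/a$ follows from (3) and the Schwarz inequality. Extend $x(t)$ linearly between integer times, and write $\mathrm{var}$ for total variation.

*Step 1.* If $f$ is concave and invariant under permutations of coordinates, then for all real $t\in[0,N]$,
$$\mathrm{var}_{[0,t]}f(x(\cdot))\le\frac2a\,[f(x(t))-f(u)].\tag{9}$$
To see this, consider one step with matrix $I-L$, starting from $x$, and put $g(s)=f((I-sL)x)-f(x)$. For $0\le s\le s^*=1/(1-a)$, the matrix $I-sL$ is doubly stochastic, hence a convex combination of permutation matrices. So $g\ge0$ on $[0,s^*]$. For $0\le s'\le s\le1$, concavity gives
$$g(s)\ge\frac{s^*-s}{s^*-s'}\,g(s')\ge a\,g(s').$$
The variation of the nonnegative concave function $g$ on $[0,s]$ is at most twice its maximum there, hence at most $2g(s)/a$. Summing over the steps proves (9).

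*Step 2.* Let $\xi_1(t)\le\dots\le\xi_n(t)$ be the sorted coordinates of $x(t)$. Define $Q_0=0$ and
$$Q_k(t)=\sum_{j\le k}[\xi_j(t)-\xi_j(0)],\qquad G_t(y)=\sum_i\big[(y-u_i)_+-(y-x_i(t))_+\big].$$
Apply (9) to the sum of the $k$ smallest coordinates, to $-\sum_i(y-x_i)_+$, and to $-\|x\|^2$. With $\eta^2=2D/a$, this yields
$$Q_k\ge0,\qquad \mathrm{var}_{[0,t]}\xi_k\le\frac2a[Q_k(t)+Q_{k-1}(t)],\tag{10}$$
$$0\le G_t\le\frac2aG_N,\qquad \|u\|^2-\|x(t)\|^2\le\eta^2 .$$
The coordinates and the sorted coordinates travel the same total distance, and $Q_k(N)\le2\sqrt n\|u\|$. Summing (10) over $k$ therefore proves the second inequality in (8).

For any $x$ and $y$, the sum of the $k$ smallest coordinates of $x$ is at least $ky-\sum_i(y-x_i)_+$. Equality holds when $y$ lies between the $k$th and $(k+1)$th smallest coordinates. Hence both $Q_k(t)$ and $Q_{k-1}(t)$ are at most $G_t(\xi_k(t))$, and
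$$\mathrm{var}_{[0,t]}\xi_k\le\frac8{a^2}\,G_N(\xi_k(t)).\tag{11}$$
Summation by parts also gives
$$\|u\|^2-\|x(t)\|^2=\|\xi(t)-\xi(0)\|^2+2\sum_{k<n}Q_k(t)[\xi_{k+1}(t)-\xi_k(t)].$$
Thus every $\xi_k$ stays within $\eta$ of its initial value. Finally, $\sum u_i=\sum v_i$ implies $\int_{\mathbb R}G_N=D/2$.

*Step 3.* If $D=0$, then $u=v$, so assume $D>0$. Divide the real line into closed intervals $I$ of length $\eta$ with disjoint interiors. For each $I$, let

- $g_I=\int_IG_N$;
- $n_I$ be the number of $k$ such that $\xi_k(0)$ is within $\eta$ of $I$, so that $\sum_In_I\le4n$;
- $c_I$ be the number of $i$ such that $I$ lies between $u_i$ and $v_i$.

The closed set $E=\{y\in I:G_N(y)\le2g_I/\eta\}$ has measure at least $\eta/2$. The coordinates therefore travel a total distance of at least $c_I\eta/2$ inside $E$, and so do the sorted coordinates.

At most $n_I$ sorted coordinates visit $E$. By (11), applied at the time of the last visit, each travels at most $16g_I/(a^2\eta)$ inside $E$. It follows that $\eta^2c_I\le Cn_Ig_I$.

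Now $|u_i-v_i|$ is at most $2\eta$ plus $\eta$ times the number of intervals lying between $u_i$ and $v_i$. The triangle and Schwarz inequalities give
$$\|u-v\|\le2\eta\sqrt n+\sum_I\eta\sqrt{c_I}\le2\eta\sqrt n+C\Big(\sum_In_I\Big)^{1/2}\Big(\sum_Ig_I\Big)^{1/2}\le C\sqrt{nD}.\qquad∎$$

*Proof of Lemma 1 in case (S).* By appending identity matrices and zero noise, we may assume that $N$ is a power of two. For a unit vector $z$, put $u_t=A_{t+1}\cdots A_{N-1}z$, so that $z^TY_N=\sum_tu_t^Te_t$.

For a dyadic interval $I$ of times, let $\bar u_I$ be the mean of $u_t$ and $S_I$ the sum of $e_t$ over $I$. Let $I'$ and $I''$ be the halves of $I$, and put $s_I=S_{I'}-S_{I''}$. The Haar expansion reads
$$z^TY_N=\bar u_{[0,N)}^TS_{[0,N)}+\frac12\sum_{l=0}^{\log_2N-1}\ \sum_{|I|=N2^{-l}}(\bar u_{I'}-\bar u_{I''})^Ts_I .$$
Put $o_I=\max_{s,t\in I}\|u_s-u_t\|\le2$, so that $\|\bar u_{I'}-\bar u_{I''}\|\le o_I$. The changes of $\|u_t\|^2$ over disjoint intervals sum to at most one. By Lemma 2, at level $l$,
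$$\sum_Io_I^2\le C\min\{2^l,n,N2^{-l}\},\qquad \sum_Io_I\le Cn^{3/2}.$$

These bounds hold on every sample path and for every $z$. Also $\|s_I\|_{L_r}\le2\sigma\sqrt{N2^{-l}}$. Hence $R_l=\sup_z\sum_Io_I\|s_I\|$ satisfies
$$\|R_l\|_{L_r}\le C\sigma\sqrt N\,\min\{2^l,n,N2^{-l}\}^{1/2},\tag{12}$$
$$\|R_l\|_{L_r}\le C\sigma\sqrt N\,n^{3/2}\,2^{-l(1/2-1/r)}.\tag{13}$$
Here (12) uses the Schwarz inequality, and (13) uses $\max_I\|s_I\|^r\le\sum_I\|s_I\|^r$.

Summing (12) over $l$ gives
$$\|Y_N\|_{L_r}\le C\sigma\sqrt N\,\min\{n,\sqrt N\}^{1/2}\log(2+N/n^2),$$
which is the claim when $N\le n^3$.

When $N>n^3$, use (12) for $l\le C_0\log(2n)$ and (13) for the remaining levels. Since $r>2$, the latter contribute at most $C\sigma\sqrt N$ in total if $C_0=C_0(r)$ is large enough. This gives $\|Y_N\|_{L_r}\le C\sigma\sqrt{Nn}\log(2+n)$ and completes the proof. ∎

## 4 Proof of Theorem 1

We first establish stability with constants that do not depend on $n$. The passage from conditional contraction to exponential decay follows the approach of [2].

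**Lemma 3.** Let Assumptions 1 and 2 hold with $\mu\tau\le b$. Suppose that $x_s$ is $\mathcal F_s$-measurable and $x_{u+1}=(I-\mu F_u)A_ux_u$ for $u\ge s$. Then for $p\ge1$ and $k\ge s$,
$$\|x_k\|_{L_p}\le C\exp(-c\mu(k-s))\,\|x_s\|_{L_{2p}},$$
where $C$ and $c$ depend only on $b,h,M,\delta$ and $p$.

*Proof.* Let $H=\lceil(b+h)/\mu\rceil$, so that $H\ge\tau+h$ and $\mu H\le C$. Fix $t\ge s$, let $u$ range over $t\le u<t+2H$, and put
$$\Delta=\|x_t\|^2-\|x_{t+2H}\|^2,\qquad \Lambda_t=\mu\sum_{j=t}^{t+H-1}\lambda_j\le C .$$
Since $0\le F_u\le I$,
$$\Delta\ge\sum_u\big(\|x_u\|^2-\|A_ux_u\|^2\big)+\mu\sum_u\|F_u^{1/2}A_ux_u\|^2 .\tag{14}$$
Write $x_{u+1}=A_ux_u-d_u$. By (14) and the Schwarz inequality, $\sum_u\|d_u\|\le C\sqrt\Delta$. Let $y_u=(I-\Pi)x_u$ and $\beta=\|y_t\|$. For $t\le u\le t+2H$ we then have
$$\|\Pi x_u-\Pi x_t\|\le C\sqrt\Delta,\qquad \|y_u-A_{u-1}\cdots A_ty_t\|\le C\sqrt\Delta .\tag{15}$$

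Next,
$$\|y_u\|^2-\|y_{u+1}\|^2\le\|x_u\|^2-\|A_ux_u\|^2+2\|y_u\|\|d_u\|.$$
Summing over $u$ and using (14) and (15), we get
$$\beta^2-\|A_{t+2H-1}\cdots A_ty_t\|^2\le C(\Delta+\beta\sqrt\Delta).$$
By Assumption 1, the left side has conditional expectation at least $\beta^2/2$ given $\mathcal F_t$. Hence $\beta^2\le C\,\mathbb E[\Delta\mid\mathcal F_t]$.

By (15), $\|A_ux_u-\Pi x_t\|\le\beta+C\sqrt\Delta$. Thus (14) gives
$$\mu\sum_u\|F_u^{1/2}\Pi x_t\|^2\le C(\Delta+\beta^2).$$
By Assumption 2, the left side has conditional expectation at least $\mathbb E[\Lambda_t\mid\mathcal F_t]\,\|\Pi x_t\|^2$. Together with the bound on $\beta$, this yields
$$\mathbb E[\Delta\mid\mathcal F_t]\ge c_1\mathbb E[\Lambda_t\mid\mathcal F_t]\,\|x_t\|^2 .$$
Choose $c_2\in(0,1]$ such that $\exp(c_2\Lambda_t)\le1+c_1\Lambda_t$ always. Since $\|x_u\|$ is nonincreasing,
$$\mathbb E\big[\|x_{t+2H}\|^2\exp(c_2\Lambda_t)\mid\mathcal F_t\big]\le\|x_t\|^2 .\tag{16}$$

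Let $R=\|x_k\|^2/\|x_s\|^2\in[0,1]$, with $R=0$ if $x_s=0$. Iterate (16) along $t=s,s+2H,\dots$, and separately along $t=s+H,s+3H,\dots$, as long as $t+2H\le k$. Combining the two results by the Schwarz inequality gives
$$\mathbb E[R\exp\Sigma]\le1,\qquad \Sigma=\frac{c_2\mu}2\sum_{j=s}^{s+N-1}\lambda_j,$$
for some integer $N\ge\max\{0,k-s-2H\}$. The inequalities of Schwarz and Jensen and Assumption 2 now give
$$\mathbb ER^p\le\mathbb E\sqrt R\le(\mathbb E\exp(-\Sigma))^{1/2}\le C\exp(-c\mu(k-s)).$$
The lemma follows from $\|x_k\|_{L_p}\le(\mathbb ER^p)^{1/(2p)}\|x_s\|_{L_{2p}}$. ∎

*Proof of Theorem 1.* We compare (2) with a recursion whose coefficients do not involve the regressors:
$$Z_0=0,\qquad Z_{k+1}=(A_k-\mu\Pi)Z_k+\mu e_k-\gamma W_{k+1}.$$
The difference $U_k=X_k-Z_k$ satisfies
$$U_{k+1}=(I-\mu F_k)A_kU_k+\mu(\Pi-F_kA_k)Z_k .$$
The last term is $\mathcal F_{k+1}$-measurable and has norm at most $2\mu\|Z_k\|$. Applying Lemma 3 to each such term and summing a geometric series, we obtain
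$$\|X_k\|_{L_p}\le C\exp(-c\mu k)\|X_0\|_{L_{2p}}+C\sup_t\|Z_t\|_{L_{2p}}.\tag{17}$$

The consensus part of $Z_k$ obeys $\Pi Z_{k+1}=(1-\mu)\Pi Z_k+\mu\Pi e_k-\gamma W_{k+1}$. Summation by parts and Jensen's inequality give
$$\|\Pi Z_k\|_{L_{2p}}\le(\mu\sigma+\gamma)\sum_{j\ge1}\mu(1-\mu)^{j-1}\sqrt j\le\sigma\sqrt\mu+\gamma/\sqrt\mu .\tag{18}$$

The remaining part is
$$(I-\Pi)Z_k=\mu\sum_{t<k}A_{k-1}\cdots A_{t+1}(I-\Pi)e_t .$$
Divide the times into blocks $[k-(j+1)\tau,k-j\tau)\cap[0,k)$, $j\ge0$. The contribution of block $j$ has the form $\mu A_{k-1}\cdots A_{k-j\tau}Y^{(j)}$, where $Y^{(j)}$ is $\mathcal F_{k-j\tau}$-measurable and $\Pi Y^{(j)}=0$.

Lemma 1, applied to each of the $m$ components with $r=2p$, gives $\|Y^{(j)}\|_{L_{2p}}\le C\sigma\sqrt{\tau\kappa(n,\tau)}$. The matrices are contractions, and at least $j-1$ full windows of length $\tau$ follow $A_{k-j\tau}$. Hence Assumption 1 gives
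$$\mathbb E\|A_{k-1}\cdots A_{k-j\tau}Y^{(j)}\|^{2p}\le2^{1-j}\,\mathbb E\|Y^{(j)}\|^{2p}.$$
Summing the $L_{2p}$-norms over $j$ yields $\|(I-\Pi)Z_k\|_{L_{2p}}\le C\sigma\mu\sqrt{\tau\kappa(n,\tau)}$. With (17) and (18), this proves the theorem. ∎

## 5 Proof of Theorem 2

With $m=1$ and $\varphi_k^i\equiv1$, Assumption 2 holds with $\lambda_k=1/2$, and (2) becomes
$$X_{k+1}=(1-\mu/2)A_kX_k+\mu e_k-\gamma W_{k+1}.$$
Note that $(1-\mu/2)^\tau\ge1/2$. Put $A_*=(I+\Pi)/2$, which halves every vector orthogonal to $\mathbf 1$. To *average a pair* of sensors means to replace both of their values by their mean. Random signs are always uniform on $\{-1,1\}$.

First take $A_k\equiv A_*$, $e_k=c\sigma\varepsilon_k\mathbf 1/\sqrt n$ and $W_k=c\varepsilon_k'\mathbf 1/\sqrt n$, with independent random signs. Assumption 3 holds for small $c$ by Khintchine's inequality, and
$$\lim_k\mathbb E\|X_k\|^2=\frac{c^2(\mu^2\sigma^2+\gamma^2)}{1-(1-\mu/2)^2}\ge c^2(\sigma^2\mu+\gamma^2/\mu).$$
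This example belongs to all three classes. Since $\mu\tau\le1$, it proves the theorem whenever $\kappa$ is bounded by an absolute constant.

We may use whichever of two examples gives the larger error. It therefore remains to achieve
$$\limsup_k\mathbb E\|X_k\|^2\ge c\sigma^2\mu^2\tau\kappa(n,\tau)\tag{19}$$
in cases (R) and (S), when $\min\{n,\tau\}\ge64$. We take $W_k=0$.

### 5.1 Random topology

The example consists of stars whose centers receive noise on different time scales. Each center passes its noise to leaves, which retain it for about $\tau$ steps.

*The network.* Let $J=\lfloor\log_2\min\{n,\tau\}\rfloor-3$. Among the $n$ sensors choose $J$ disjoint stars, the $j$th having $2^j$ leaves. There are fewer than $\tau/4$ edges in total. Independently at each time, exactly one of the following happens:

- the pair on one edge is averaged, each edge having probability $1/\tau$;
- $A_*$ is applied, with probability $1/\tau$;
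- the identity is applied, with the remaining probability.

Assumption 1 holds because $(1-3/(4\tau))^\tau<1/2$.

*The noise.* Only the centers receive noise. Let $\ell_j=\lfloor\tau2^{-j-1}\rfloor\ge4$, and divide time at center $j$ into blocks of length $2\ell_j$. In each block the noise equals $c_0\sigma\varepsilon/\sqrt{\ell_j}$ for $\ell_j$ steps, and its negative for the next $\ell_j$ steps. The signs $\varepsilon$ are independent across blocks and centers, and independent of the matrices.

Complete blocks sum to zero. On every sample path, a sum of $N$ consecutive noise vectors therefore has squared norm at most
$$c_0^2\sigma^2\sum_j\min\{N^2/\ell_j,\,4\ell_j\}\le Cc_0^2\sigma^2N .$$
So Assumption 3 holds for small $c_0$.

*The error.* Fix $k\ge\tau$. By independence of the signs, $\mathbb E\|X_k\|^2$ is the sum of the mean-square responses to the individual blocks.

Consider a block of star $j$ that starts at $t_0$ and lies in $[k-\tau,k)$. For a time $t$ with $\ell_j/2\le t-t_0\le\ell_j$ and a leaf of this star, consider the following event:

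- neither $A_*$ nor an edge of star $j$ is used during $[t_0,t)$;
- the edge to this leaf is used at time $t$;
- neither $A_*$ nor this edge is used during $(t,k)$.

These events are disjoint. Their union has probability at least
$$\frac{\ell_j}2\cdot\frac{2^j}\tau\Big(1-\frac{2^j+1}\tau\Big)^{\ell_j}\Big(1-\frac2\tau\Big)^\tau\ge c .$$
On the union, the center has accumulated at least $\ell_j/2$ noise terms of one sign. The leaf receives half of this amount and keeps it until time $k$, apart from damping by a total factor of at least $1/2$. The response at the leaf thus has magnitude at least $c_0\mu\sigma\sqrt{\ell_j}/8$.

At least $2^{j-1}$ blocks of star $j$ lie in $[k-\tau,k)$. Consequently
$$\mathbb E\|X_k\|^2\ge c\mu^2\sigma^2\sum_{j=1}^J2^j\ell_j\ge c\mu^2\sigma^2\tau J,$$
which is (19).

### 5.2 Switching topology

We first construct an averaging schedule under which many coordinates of a test vector move back and forth many times. We then match the noise to these movements and reverse time.

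Let $w$ be the largest multiple of $4$ not exceeding $\frac12\min\{n,\sqrt\tau\}$, and put
$$\ell=\lfloor\tau/(2w^2)\rfloor\ge2,\qquad J=1+\lfloor\log_2\min\{w,\ell\}\rfloor .$$
Then $w^2\ell\ge\tau/4$ and $wJ^2\ge c\kappa(n,\tau)$.

*The schedule.* Call $w$ sensors *rungs*, numbered $1,\dots,w$, and another $w$ sensors *carriers*. Let $z$ have value $j$ at rung $j$, value $-i$ at carrier $i$, and zero elsewhere. Then $\|z\|\le\sqrt2\,w^{3/2}$.

In an *upward pass*, one carrier is averaged with rungs $1,\dots,w$ in turn. Suppose the rungs hold $y+1,\dots,y+w$ and the carrier holds $y-1$. Every averaging then involves two values that differ by $2$. The pass lowers each rung by $1$ and raises the carrier by exactly $w$. Symmetrically, a *downward pass* by a carrier holding $y+w+2$ raises each rung by $1$ and lowers the carrier by $w$.

Starting from $z$, the carriers $1,\dots,w$ can thus make upward passes one after another. We call this a *round*. At its end, the carriers taken in reverse order exceed the top rung by $0,1,2,\dots$. Discard the first two. The others, in this order, can make a round of downward passes.

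By symmetry, the procedure can be repeated with alternating directions, discarding two carriers after each round. We perform $w/4$ rounds. Each contains at least $w/2$ passes, so there are at least $w^2/8$ passes.

Give the rounds consecutive time slots of length $6w\ell$. Within a slot, start pass number $i=0,1,\dots$ at relative time $2w\ell+i\ell$, and let it advance one rung per step. Overlapping passes use distinct rungs at each step and reach every rung in the prescribed order. Their effect is therefore the same as that of successive passes.

The slots occupy $3w^2\ell/2\le\tau-1$ steps. Using the identity at idle times, we obtain matrices $B_0,\dots,B_{\tau-2}$, each of which averages disjoint pairs. Put $x(0)=z$ and $x(s+1)=B_sx(s)$.

*The noise profile.* Let $\psi(s)=\min\{1,(2-|s|)_+\}$ and
$$\chi(s)=\sum_{j=0}^{J-1}\psi(s/\rho_j),\qquad \rho_j=2^j\max\{w,\ell\}.$$
Then $\chi=J$ on $[0,w]$, and $\chi(s)=0$ for $|s|\ge2w\ell$. For carrier $i$, define
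$$S^i(s)=\sqrt\ell\sum_{\text{passes of }i}\pm\chi(s-s_{\rm pass}),$$
where $s_{\rm pass}$ is the starting time of the pass and the sign is positive for upward passes. Set $S^i=0$ at all other sensors.

Each summand vanishes outside the interior of its own slot. In particular $S(0)=S(\tau)=0$. We claim that
$$\|S(s)-S(s')\|\le C\sqrt{|s-s'|}.\tag{20}$$
First let $s,s'$ lie in one slot, and put $N=|s-s'|$. Each carrier makes at most one pass in that slot, and the starting times are $\ell$ apart. Hence the terms of scale $\rho_j$ change at most $10\rho_j/\ell$ coordinates, each by at most $\sqrt\ell\min\{1,N/\rho_j\}$. Therefore
$$\|S(s)-S(s')\|\le C\sum_j\min\{\sqrt{\rho_j},\,N/\sqrt{\rho_j}\}\le C\sqrt N .$$
The general case follows because $S$ vanishes at the ends of every slot and outside the slots.

Put $f_s=S(s)-S(s+1)$ for $0\le s<\tau$. A carrier changes only during its own passes. During a pass it changes by $\pm w$, while $S^i$ is constant and equal to $\pm\sqrt\ell J$ with the same sign. Summation by parts gives
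$$\sum_{s=0}^{\tau-1}x(s)^Tf_s=\sum_{s=1}^{\tau-1}[x(s)-x(s-1)]^TS(s)\ge\frac{w^3\sqrt\ell\,J}8 .\tag{21}$$

*The system.* Let $A_0=A_*$ and $A_t=B_{\tau-1-t}$ for $1\le t<\tau$, and extend this sequence with period $\tau$. Every window of length $\tau$ contains $A_*$, so Assumption 1 holds. With independent random signs $\varepsilon_j$, set
$$e_{j\tau+t}=c_0\sigma\varepsilon_j(1-\mu/2)^tf_{\tau-1-t},\qquad 0\le t<\tau .$$
The weights $(1-\mu/2)^t$ are decreasing and at most one. By (20) and summation by parts, any $N$ consecutive terms within one period have a sum of norm at most $Cc_0\sigma\sqrt N$. A general interval consists of at most two partial periods and some complete periods, and Khintchine's inequality applies to the latter. Hence Assumption 3 holds for small $c_0$.

The coefficient of $\varepsilon_j$ in $z^TX_{(j+1)\tau}$ is
$$c_0\mu\sigma(1-\mu/2)^{\tau-1}\sum_{s=0}^{\tau-1}x(s)^Tf_s ,$$
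and the other terms are independent of $\varepsilon_j$. Using (21) and dividing by $\|z\|$, we get
$$\mathbb E\|X_{(j+1)\tau}\|^2\ge c\mu^2\sigma^2w^3\ell J^2\ge c\mu^2\sigma^2\tau\kappa(n,\tau).$$
This is (19), and the proof of Theorem 2 is complete. ∎

**Remark 4.** The first round also shows that the factor $n$ in Lemma 2 is sharp up to a constant. On $2w$ sensors it gives $\|u-v\|^2=2w^3$ and $D=2w^2$.

## 6 Concluding remarks

We have determined the order of the worst-case tracking error of DLMS under cooperative excitation and weakly dependent noise. The result covers symmetric weights with diagonal entries bounded below and mixing time at most $1/\mu$. The logarithm in [4] is unnecessary for fixed networks. Uniformly over networks, independent random links cost a factor of order $\sqrt{\log(1/\mu)}$ in the noise term, and periodic schedules can cost a power of $\mu$.

Several questions remain. We have not determined the worst-case error when the mixing time is much longer than $1/\mu$, nor the sharp dependence on the excitation level $\delta$. It would also be useful to know where Markovian topologies lie between the random and switching cases.
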